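# What One Score Can Learn: The Worst-Case Value of Side Information in Elastic Multi-resource Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the two-tier O-RAN controller of Zhang et al., an outer loop posts control signals for $K$ resources, a scheduler serves the resulting requests, and the users return one noisy aggregate score. We determine how much of the optimal utility can be learned from this score when the resources are coupled. We assume that users maximize utility minus signal cost, that the score measures their total utility, and that aggregate demand is Lipschitz. The scheduler must serve all requests when they fit in a known convex region, and is otherwise arbitrary. The answer depends on the *rebound* $b$, the largest increase in utilization caused by scaling up all signals. Polynomially many scores suffice to reach a $1-b$ fraction of the optimum, up to an additive $\epsilon$, without observing any traffic and, with high probability, without causing congestion. In the worst case over users and schedulers, every larger fixed fraction requires exponentially many scores in $K$. One additional scalar from the inner loop makes the full optimum learnable for every $b$. Fixed-route network utility maximization has $b=0$. When $b=0$, capacities are per resource and strictly enforced, no user receives more than it requests, and the optimum is nondegenerate, scores alone give $\tilde O(\sqrt T)$ regret with polynomial dependence on $K$.**

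***Index Terms*—Open RAN, elastic multi-resource management, bandit feedback, side information, network utility maximization**

## I. Introduction

The open radio access network (O-RAN) divides control between a slow and a fast controller. Zhang et al. [1] proposed to use the slow one to shape demand. It broadcasts one price-like signal per resource, applications adjust their requests, and an existing scheduler in the fast controller decides what to serve. The slow controller learns from an occasional scalar satisfaction score, supplemented by side information from the fast one.

This design raises two questions. Can a single scalar steer many resources? And how much does the side information add? The analysis in [1] assumes that the expected score is a sum of one term per signal. The score is then sufficient by itself, and side information improves a factor in the regret bound. However, additivity fails as soon as an application needs two resources together. A flow with utility $z-z^2/2$ that uses $z$ units of both uplink and downlink reports $(1-(p_1+p_2)^2)/2$ under signals with $p_1+p_2\le1$.

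We answer both questions without additivity. In its place we make the standard assumption of network utility maximization [2], [3], namely that users maximize utility minus signal cost. There are three **research challenges**.

*The score is not concave in the signals.* It can be flat on large regions, and searching a grid takes time exponential in the number of resources.

*The constraints concern an unobserved quantity.* Users can move their load between resources without changing the score.

*Congestion corrupts the feedback.* Once requests exceed capacity, the score depends on the scheduler, and the outer loop is not told that this has happened.

Our **technical contributions** apply to Lipschitz demand and to schedulers that serve every request when the total fits in a known convex region. They are stated in terms of the rebound $b$. Scaling up all signals reduces signal-weighted consumption, but it can push users onto a cheaper resource. The rebound is the largest increase in utilization that can result.

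First, we show that scores alone secure a $1-b$ fraction of the optimal utility, up to an additive $\epsilon$, after polynomially many epochs (Theorem 1). The key observation is that the score at a randomly inflated signal is an unbiased estimate of a *convex* function whose gradient is minus the unobserved load. We use this estimate to follow a path of signals that never causes congestion.

Second, we show that one scalar of side information, the signal-weighted served load, removes the loss for every $b$ (Theorem 1).

Third, when $b=0$ or this scalar is available, we obtain regret $\tilde O(\sqrt T)$ with polynomial dependence on the number of resources (Theorem 2). This result needs per-resource capacities, a nondegenerate optimum, and a scheduler that exceeds neither the capacities nor the requests. Its dependence on $T$ is optimal up to logarithms.

Finally, we prove that $1-b$ is exact (Theorem 3). Any larger fixed fraction needs exponentially many scores, even without noise. The hard instances have four users and a public load-shedding rule with an arbitrarily small margin between guaranteed and physical capacity. The margin is unnecessary if a congested scheduler may reallocate arbitrarily.

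Section II discusses earlier work and Section III gives the model. Section IV presents the algorithms, Section V proves the lower bound, and Section VI concludes.

## II. Related Work

**Pricing from observed demand** goes back to the dual algorithms of Kelly et al. [2] and Low and Lapsley [3]. Roth et al. [4], [5] learn prices for many goods in polynomially many rounds from purchased bundles, and Teng and Wang [6] study the query complexity of learning anonymous prices from resource consumption. Turan, Hutchinson and Alizadeh [7]–[9] also keep demand feasible throughout learning. In particular, [8] attains logarithmic regret over a convex region for smooth, strongly concave utilities. We borrow their idea of a shrinking safety margin. All these methods observe a demand vector, whereas our score-only controller observes no consumption.

**Bandit optimization** works from scalar feedback but needs structure in the action. The algorithm of [1] builds on linear bandits [10]. It allows arbitrary demand responses and requires an additive score, so its model and ours are incomparable. Lipschitz bandits [11] pay exponentially in the dimension. Convex bandits [12], [13] and Learning-NUM [14] choose the argument of a concave utility directly. Hidden-convex bandits [15] need a smooth change of variables that makes the loss convex. Here the demand map need not be invertible, and the score under congestion has no prescribed shape. We know of no earlier polynomial guarantee for score-only pricing of coupled resources behind an arbitrary scheduler.

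**The tools** we use have several precedents. Lemma 1 is an application of the envelope theorem [16]. Babaioff et al. [17] estimate an envelope integral from one randomly rescaled evaluation in order to compute truthful payments. Gradient estimation by smoothing follows [12]. Lemma 2 is an inexact form of the residual contraction of proximal gradient descent [18]. Hiding a random subset from value queries is a standard lower-bound device [19]. Our construction adds a way to hide a user's *load* from the score while the user is fully served.

## III. Problem Model

There are $K$ resources and $N$ users. Time is divided into epochs of $\chi$ slots. In each epoch the **outer loop** posts a signal $p\in\mathbb R_+^K$. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_k$ for the unit vectors, and $\mathbf 1$ for the all-ones vector.

Each **user** $i$ has an unknown utility $u_i:\mathbb R_+^K\to\mathbb R_+$, normalized so that $\sum_i\sup u_i\le1$. It requests a maximizer $d_i(p)$ of $u_i(x)-p\cdot x$. The aggregate demand, the utility of the requests, and the surplus are
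$$D(p)=\sum_i d_i(p),\qquad W(p)=\sum_i u_i(d_i(p)),\qquad V(p)=W(p)-p\cdot D(p).$$
We assume that $D$ is $L$-Lipschitz for a known $L\ge1$.

The **inner loop** has a known compact, convex, downward-closed region $\mathcal C\subset\mathbb R_+^K$. Units are chosen so that $e_k\in\mathcal C\subseteq[0,1]^K$ for all $k$. Define the utilization and the support function by
$$\rho(x)=\inf\{c>0:x\in c\,\mathcal C\},\qquad \sigma(p)=\max_{x\in\mathcal C}p\cdot x .$$
On the orthant, $\rho$ is monotone and subadditive, $\rho(x)\le\sqrt K\|x\|$, and $\sigma(p)\ge\|p\|/\sqrt K$.

A signal is *safe* if $D(p)\in\mathcal C$. The scheduler grants allocations $\tilde d_i(p)$, and its only promise is that $\tilde d_i(p)=d_i(p)$ for all $i$ when $p$ is safe. We call it *strict* if it also satisfies $\tilde d_i\le d_i$ and $\sum_i\tilde d_i\in\mathcal C$ at every signal. Proportional rationing and water-filling are strict.

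At the end of the epoch the outer loop receives the **score**
$$Y=F(p)+\text{noise},\qquad F(p)=\sum_i u_i(\tilde d_i(p)),$$
where the noise is conditionally centered and 1-sub-Gaussian. A *score-only* controller sees nothing else. A controller *with side information* also sees the scalar $Z=p\cdot\sum_i\tilde d_i(p)$. The benchmark is the best centralized allocation,
$$\mathrm{OPT}=\sup\Big\{\sum_i u_i(x_i):\sum_i x_i\in\mathcal C\Big\}.$$

**Definition 1.** The demand has *rebound at most $b$* if $\rho(D(sp))\le\rho(D(p))+b$ for all $p\ge0$ and $s\ge1$.

A user who consumes resources in fixed proportions, as on a route in [2], never requests more when all signals are scaled up. The same is true of a user whose utility is separable across resources. Any population of such users has $b=0$. Positive rebound arises when, for example, an application falls back to a cheaper band as all signals rise.

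The function $V$ is a maximum of affine functions and has the continuous subgradient $-D$. Hence it is convex and continuously differentiable, and
$$\nabla V=-D,\qquad 0\le V\le W\le1,\qquad p\cdot D(p)\le1. \tag{1}$$
Summing $u_i(x_i)\le u_i(d_i)+p\cdot(x_i-d_i)$ over the users gives weak duality:
$$\mathrm{OPT}\le V(p)+\sigma(p)\quad\text{for all }p\ge0. \tag{2}$$

## IV. A Dual Framework for Learning from Scores

### A. Recovering the Load from Inflated Signals

The controller needs the convex function $V$, but the score measures $W$. The following identity connects them.

**Lemma 1.** *If $\zeta$ is uniform on $(0,1)$, then $V(p)=\mathbb E\,W(p/\zeta)$ for every $p\ge0$.*

*Proof of Lemma 1.* By (1),
$$\frac{d}{ds}\frac{V(sp)}s=-\frac{sp\cdot D(sp)+V(sp)}{s^2}=-\frac{W(sp)}{s^2}.$$
Since $V$ is bounded, integration gives $V(p)=\int_1^\infty W(sp)s^{-2}ds$. Substitute $\zeta=1/s$. □

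We define a one-epoch *probe at $p$* in each feedback model.

- A score-only controller that knows a rebound bound $b<1$ sets $\beta=1-b$. It posts $p/\zeta$ and records $Y$.
- A controller with side information sets $\beta=1$. It posts $p$ and records $Y-Z$.

In both cases,
$$\rho(D(p))\le\beta\ \Longrightarrow\ \text{the probe posts a safe signal and has mean }V(p). \tag{3}$$

Differences of probes therefore estimate the load. For $\xi$ uniform on $[0,1]^K$, let $D_h(p)=\mathbb E\,D(p+h\xi)$. Let $\xi^{k,0}$ and $\xi^{k,1}$ be $\xi$ with its $k$th coordinate replaced by $0$ and by $1$. Then
$$D_{h,k}(p)=h^{-1}\,\mathbb E\big[V(p+h\xi^{k,0})-V(p+h\xi^{k,1})\big]. \tag{4}$$

### B. RISE: Following a Safe Path

Estimating the load requires safe signals, and choosing safe signals requires knowing the load. We break this circle by starting from signals so high that the load must be small. We then offer the users a slowly growing fraction $c_t$ of the region $\mathcal C$, and track the minimizer of the corresponding regularized dual problem.

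For accuracy $\epsilon\in(0,1]$ and failure probability $\gamma$, set
$$\tau=\frac{\epsilon\beta}2,\quad a=\frac1{8\sqrt K},\quad h=\frac{a\tau}{L\sqrt K},\quad\lambda=\frac{\beta\tau}{128K^{3/2}},\quad\kappa=\frac\lambda L,$$
$$\tau_t=\max\Big\{\tau,\ \beta\Big(1-\frac{\kappa}{72K}\Big)^t\Big\},\qquad c_t=\beta-\tau_t .$$
Let $M$ be the first $t$ with $\tau_t=\tau$, and let $n=\lceil72K\ln(2KM/\gamma)/(\kappa a^2\tau^2h^2)\rceil$. Define $\psi_c(p)=c\,\sigma(p)+\lambda\|p\|^2/2$ for $p\ge0$, and $\psi_c=+\infty$ elsewhere.

> **Algorithm 1: Randomly Inflated Signal Exploration (*RISE*)**
>
> 1. Set $p_0=(16\sqrt K/\beta)\mathbf 1$.
> 2. For $t=0,\dots,M-1$:
>    - For each $k$, estimate (4) at $p_t$ by averaging $n$ pairs of probes with fresh randomness. Call the resulting vector $\hat D_t$.
>    - Set $p_{t+1}=\arg\min_p\ \psi_{c_t}(p)-\hat D_t\cdot p+\frac L2\|p-p_t\|^2$.
> 3. Output $\hat p=p_M$.

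**Algorithm interpretation.** A subgradient $\nu\in\partial\psi_c(p)$ acts as a supply vector. We call $R=\nu-D_h(p)$ a *residual at $(p,c)$*. A small residual certifies that the load nearly fits in $c\,\mathcal C$. Convergence of the dual objective would not be enough for safety, so we control the residual at every step.

**Lemma 2.** *Let $R$ be a residual at $(p,c)$. Let $p'$ result from one update with parameter $c$ and estimate $\hat D=D_h(p)-e$. Then some residual $R'$ at $(p',c)$ satisfies*
$$\|R'\|^2\le\frac{\|R\|^2}{1+\kappa}+3\|e\|^2 .$$

*Proof of Lemma 2.* Put $v=L(p-p')$. Optimality of $p'$ gives $\nu'=\hat D+v\in\partial\psi_c(p')$. Let $w=\nu'-D_h(p)=v-e$. Strong convexity of $\psi_c$ gives $(R-w)\cdot v\ge\kappa\|v\|^2$. Therefore
$$\begin{aligned}\|R\|^2&=\|w\|^2+2(R-w)\cdot(v-e)+\|R-w\|^2\\&\ge\|w\|^2+2\kappa\|v\|^2-\|e\|^2\\&\ge(1+\kappa)\|w\|^2-(1+2\kappa)\|e\|^2 .\end{aligned}$$

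The function $\mathbb E\,V(p+h\xi)$ is twice continuously differentiable, with gradient $-D_h$ and Hessian between $0$ and $LI$. Hence $\Delta=D_h(p')-D_h(p)$ equals $\bar Hv/L$ for some symmetric $0\preceq\bar H\preceq LI$. In particular $\|\Delta\|^2\le\Delta\cdot v$. The residual $R'=\nu'-D_h(p')=w-\Delta$ thus satisfies
$$\|R'\|^2=\|w\|^2-2\Delta\cdot(v-e)+\|\Delta\|^2\le\|w\|^2-\|\Delta\|^2+2\Delta\cdot e\le\|w\|^2+\|e\|^2 .$$
Combining the two displays proves the lemma. □

**Theorem 1 (Learning Guarantee).** *RISE uses $\tilde O(K^9L^4\beta^{-8}\epsilon^{-6})$ epochs. For every scheduler, with probability at least $1-\gamma$, all posted signals and the output $\hat p$ are safe, and:*

*(a) with scores only and rebound at most $b<1$, $F(\hat p)\ge(1-b)\,\mathrm{OPT}-\epsilon$;*

*(b) with side information and any rebound, $F(\hat p)\ge\mathrm{OPT}-\epsilon$.*

The bound does not depend on the number of users. It needs no lower bound on demand sensitivity, so the score may be flat on large regions. We have not optimized the exponents.

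*Proof of Theorem 1.* We maintain the invariant
$$\text{some residual }R_t\text{ at }(p_t,c_t)\text{ has }\|R_t\|\le a\tau_t. \tag{5}$$
By (1), $p\cdot D_h(p)\le1$ for all $p\ge0$, so $\|D_h(p_0)\|\le a\beta/2$. Also $c_0=0$ and $\|\lambda p_0\|=a\tau\le a\beta/2$. Thus (5) holds at $t=0$.

*The invariant implies safety.* By the sum rule for subgradients,
$$D_h(p_t)=c_t\bar x+\lambda p_t-m-R_t, \tag{6}$$
where $\bar x\in\mathcal C$, $p_t\cdot\bar x=\sigma(p_t)$, $m\ge0$ and $m\cdot p_t=0$. Taking the inner product with $p_t$ gives
$$c_t\sigma(p_t)+\lambda\|p_t\|^2\le1+a\tau_t\|p_t\|. \tag{7}$$
If $\tau_t>\beta/2$, then $\sqrt\lambda\le a\beta/2\le a\tau_t$, and (7) gives $\lambda\|p_t\|\le a\tau_t+\sqrt\lambda\le2a\tau_t$. If $\tau_t\le\beta/2$, then $c_t\ge\beta/2$, and (7) with $\sigma(p)\ge\|p\|/\sqrt K$ gives
$$\|p_t\|\le3\sqrt K/\beta. \tag{8}$$
This again implies $\lambda\|p_t\|\le2a\tau_t$.

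Every $P\in p_t+[0,h]^K$ has $\|D(P)-D_h(p_t)\|\le Lh\sqrt K=a\tau$. By (6), $D(P)\le c_t\bar x+z$ for some $z\ge0$ with $\|z\|\le4a\tau_t$. Consequently
$$\rho(D(P))\le c_t+\tau_t/2=\beta-\tau_t/2. \tag{9}$$
By (3), all probes of iteration $t$ are safe and unbiased.

*Safety preserves the invariant.* The difference of a pair of probes is a $[-1,1]$-valued variable plus two noise terms. It is therefore sub-Gaussian with variance proxy $3$. By the choice of $n$ and a union bound over coordinates, with conditional probability at least $1-\gamma/M$,
$$\|\hat D_t-D_h(p_t)\|^2\le\kappa a^2\tau^2/12 .$$
Since $\kappa\le1$, Lemma 2 gives a residual at $(p_{t+1},c_t)$ of norm at most $\sqrt{1-\kappa/4}\,a\tau_t\le(1-\kappa/8)a\tau_t$.

Now raise $c_t$ by $\Delta=\tau_t-\tau_{t+1}\le\kappa\tau_t/(72K)$. This changes the residual by $\Delta$ times a point of $\mathcal C$, which has norm at most $\sqrt K=8Ka$. Since $(8K+1)\Delta\le\kappa\tau_t/8$, invariant (5) holds at $t+1$. It therefore holds for all $t\le M$ with probability at least $1-\gamma$.

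*The output is good.* By (9), $\hat p$ is safe. By (6) and (8),
$$F(\hat p)=V(\hat p)+\hat p\cdot D(\hat p)\ge V(\hat p)+c_M\sigma(\hat p)-2a\tau\|\hat p\|\ge(\beta-\tau)\big(V(\hat p)+\sigma(\hat p)\big)-\tfrac38\epsilon. \tag{10}$$
By (2), this is at least $\beta\,\mathrm{OPT}-\epsilon$. Finally, $M\le\lceil72K\kappa^{-1}\ln(2/\epsilon)\rceil$, and the number of epochs is $2KnM$. □

**Unknown rebound.** Run the score-only algorithm for each $\beta\in\{\epsilon,2\epsilon,\dots\}\cap(0,1]$. Measure $F$ at each output to accuracy $\epsilon$, and keep the best. Every run with $\beta\le1-b$ is covered by Theorem 1. With high probability the result has $F\ge(1-b)\mathrm{OPT}-4\epsilon$, although the other runs may cause congestion.

**Random demand.** Suppose that the population is redrawn independently in each slot, that $D,W,V$ denote means, and that feedback is averaged over the epoch. The proof applies unchanged to an ideal system that serves every request. By (9), that system posts only signals with $\rho(D)\le1-\tau/2$. If a slot overflows with probability at most $\pi$ at such signals, then coupling the real and ideal systems adds at most $2KnM\chi\pi$ to the failure probability. The guarantee then concerns $W(\hat p)$, from which the expected served utility differs by at most $\pi$.

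### C. Regret Analysis

If $p^{(t)}$ is the signal posted in epoch $t$, the regret over $T\ge2$ epochs is
$$\text{Regret}=T\cdot\mathrm{OPT}-\mathbb E\sum_{t\le T}F(p^{(t)}).$$
Inflated signals are costly, so near the optimum we use a different measurement. Let $\mathcal C=[0,1]^K$ and let the scheduler be strict. Summing $u_i(\tilde d_i)\le u_i(d_i)-p\cdot(d_i-\tilde d_i)$ gives
$$F(p)\le W(p)-\sum_kp_k\,(D_k(p)-1)_+ . \tag{11}$$
Thus, under any strict rule, the score falls below its smooth extrapolation when a priced resource becomes overloaded.

**Definition 2.** For $\alpha\in(0,1]$, an instance with $\mathcal C=[0,1]^K$ is *$\alpha$-regular* if there are a signal $p^*$ and a nonempty set $A$ of resources such that:

- $p_k^*\ge\alpha$ and $D_k(p^*)=1$ for $k\in A$;
- $p_k^*=0$ and $D_k(p^*)\le1-\alpha$ for $k\notin A$;
- within distance $\alpha$ of $p^*$, the matrix $H(p)=-\partial D_A/\partial p_A$ exists, is $(1/\alpha)$-Lipschitz, and satisfies $H(p)\succeq\alpha I$.

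**Theorem 2 (Regret Bound).** *Suppose that $b=0$ or that side information is available.*

*(a) For every region $\mathcal C$ and every scheduler, regret $\tilde O(K^{9/7}L^{4/7}T^{6/7})$ is achievable.*

*(b) For $\alpha$-regular instances with known $\alpha$ and any strict scheduler, Algorithm 2 has regret*
$$O\big(\alpha^{-1}\sqrt{KT\log T}\big)+\mathrm{poly}(K,L,1/\alpha)\log T .$$

*(c) In the setting of (b), every score-only controller has worst-case regret at least $\sqrt T/32$, already for $K=1$, $L=4$ and $\alpha=1/5$.*

Algorithm 2 works in coordinates that move the loads almost independently. The next lemma supplies them. Put $\eta=\alpha/(5000KL)$ and $r_0=\eta\alpha^3/(128\sqrt K)$.

**Lemma 3.** *In the setting of Theorem 2(b), $\mathrm{poly}(K,L,1/\alpha)\log T$ epochs suffice to find, with probability at least $1-2/T$, the set $A$, a vector $q\in\mathbb R^A$ and a matrix $\hat H$ with the following properties. Let $p(y)$ equal $q-\hat H^{-1}y$ on $A$ and zero elsewhere, and let $s(y)=\mathbf 1-D_A(p(y))$. For $\|y\|_\infty\le8r_0$:*

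1. *$p_k(y)\ge\alpha/2$ on $A$, $\|p(y)\|_1\le2$, and no resource outside $A$ is overloaded.*
2. *The Jacobian of $s$ is within $\eta$ of $-I$, and $|\partial W(p(y))/\partial y_k-q_k|\le3\eta$.*

*Moreover, $s(-3r_0\mathbf 1)\in[2r_0,4r_0]^A$.*

*Proof of Lemma 3.* Let $g=V+\sigma$. Consider a signal $p^*+\Delta$ with $\|\Delta\|\le\alpha/(2L)$. Moving first in the coordinates of $A$ and then using convexity gives
$$g(p^*+\Delta)-g(p^*)\ge\tfrac\alpha2\|\Delta_A\|^2+(\alpha-L\|\Delta_A\|)\|\Delta_{A^c}\|_1\ge\tfrac\alpha2\|\Delta\|^2 .$$
Set $\Delta_0=r_0/(2KL)$, and run RISE with $\epsilon=\alpha\Delta_0^2/4$ and $\gamma=1/T$. We have $F(\hat p)\le g(p^*)=W(p^*)\le1$, so (10) gives $g(\hat p)-g(p^*)<2\epsilon$. The growth bound and convexity imply $\|\hat p-p^*\|\le\Delta_0$. Hence $A=\{k:\hat p_k>\alpha/2\}$. Let $q=\hat p_A$.

Put $z=\epsilon/(8L)\le\Delta_0$. By (9), all signals within $2z$ of $\hat p$ are safe. For $j,k\in A$, the quantity
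$$z^{-2}\big[V(\hat p+ze_j+ze_k)-V(\hat p+ze_j)-V(\hat p+ze_k)+V(\hat p)\big]$$
is an average of $H_{jk}$ over points within $3\Delta_0$ of $p^*$. Estimate each value of $V$ by probes to accuracy $z^2\Delta_0/(4\alpha)$, with total failure probability $1/T$. The resulting symmetric matrix satisfies $\|\hat H-H(p^*)\|\le4K\Delta_0/\alpha\le\eta\alpha/4$. In particular $\|\hat H^{-1}\|\le2/\alpha$.

For $\|y\|_\infty\le8r_0$ we obtain $\|p(y)-p^*\|\le\Delta_0+16\sqrt Kr_0/\alpha\le\eta\alpha^2/4$. Together with $\|p^*\|_1=p^*\cdot D(p^*)\le1$, this proves property 1. It also gives $\|H(p(y))-\hat H\|\le\eta\alpha/2$, so $J=H(p(y))\hat H^{-1}$ is within $\eta$ of $I$. The Jacobian of $s$ is $-J$, and $\partial W/\partial y_k=p_A\cdot Je_k$. This proves property 2.

The last claim follows from property 2 and $\|s(0)\|\le L\Delta_0\le r_0/2$. □

> **Algorithm 2: Estimating the Distance to Congestion (*EDGE*)**
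>
> 1. Apply Lemma 3. Set $r=r_0$, $y=-3r_0\mathbf 1$, $\Lambda=2\ln(2T^3)$ and $r_T=\alpha^{-1}\sqrt{K\Lambda/T}$.
> 2. While $r>r_T$:
>    - Set $\theta=\alpha r/320$ and $n_r=\lceil\Lambda/\theta^2\rceil$. Let $\hat W$ be the average of $n_r$ scores at $p(y)$.
>    - For each $k\in A$, test $z=r/10,2r/10,\dots,5r$ in order. A test posts $p(y+ze_k)$ up to $n_r$ times. It stops with an *alarm* once the average of its first $j$ scores is below $\hat W+q_kz-3\theta-\sqrt{\Lambda/j}$. End the scan at the first alarm, and call its position $z_k$.
>    - Replace $y_k$ by $y_k+z_k-1.5r$ for all $k\in A$. Halve $r$.
> 3. Post $p(y)$ in all remaining epochs.

If a step is undefined, the algorithm posts an arbitrary signal from then on. The proof shows that this has probability $O(1/T)$.

*Proof of Theorem 2.* For (a), run RISE with $\gamma=1/T$ and $\epsilon=\min\{1,(K^9L^4/T)^{1/7}\}$, and then keep its output. Each learning epoch costs at most $1$.

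For (b), assume that Lemma 3 succeeds and that the noise averaged over any $j$ consecutive epochs has magnitude at most $\sqrt{\Lambda/j}$. This event fails with probability at most $3/T$.

We claim that every phase starts with $s(y)\in[2r,4r]^A$. If so, $p(y)$ is safe and $|\hat W-W(p(y))|\le\theta$. At a tested point define
$$\mu=\hat W+q_kz-F(p(y+ze_k)).$$
By Lemma 3, linear extrapolation of $W$ with slope $q_k$ has error at most $15\eta r\le\theta$. The slack vector differs from $s(y)-ze_k$ by at most $5\eta r\le r/20$. There are two consequences.

- If $z\le s_k(y)-r/10$, the signal is safe. Then $\mu\le2\theta$, and there is no alarm.
- If $z\ge s_k(y)+r/10$, resource $k$ is overloaded by at least $r/20$. By (11), the loss is at least $\alpha r/40=8\theta$. Then $\mu\ge6\theta$, and there is an alarm.

Hence $|z_k-s_k(y)|\le r/5$. After the update, every slack is within $r/5+3\eta\sqrt Kr$ of $1.5r$, and so lies in $[r,2r]$. This proves the claim. Each update raises each coordinate of $y$ by an amount in $[0,3r]$, so all points used satisfy $\|y\|_\infty\le8r_0$.

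By (2), $\mathrm{OPT}-W(p(y))\le p_A(y)\cdot s(y)\le8r$. An epoch of a test therefore costs at most $8r+\theta+\mu$. If $\mu\le6\theta$, the whole test costs at most $9rn_r$. If $\mu>6\theta$, the alarm comes within $16\Lambda/\mu^2+1$ epochs, and the test costs $O(rn_r+\Lambda/\theta)$. A phase has at most $50K$ tests and thus costs $O(K\Lambda/(\alpha^2r))$. Summing over phases and adding the final stage gives $O(K\Lambda/(\alpha^2r_T)+r_TT)$, which proves (b).

For (c), use standard Gaussian noise and one user with $u_v(x)=(\frac12+v)x-x^2/8$ on $[0,2]$, constant afterwards. Its request $d$ is $2+4v-4p$ clipped to $[0,2]$. Let the scheduler grant $\min\{d,2-d\}$. This instance has $b=0$ and is $1/5$-regular with $p^*=\frac14+v$. Posting $p$ costs at least $\min\{|p-p^*|,\frac14\}$.

Compare $v=0$ with $v=v_1=1/(6\sqrt T)$. The mean scores differ by at most $3v_1$ everywhere. The transcript laws therefore have KL divergence at most $1/8$ and total variation distance at most $1/4$. Every signal costs at least $v_1/2$ in one of the two instances. The two regrets thus sum to at least $\frac34\cdot v_1T/2=\sqrt T/16$. □

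## V. Worst-Case Evaluation of Score-Only Control

RISE leaves a fraction $b$ of the capacity unused so that its inflated signals stay safe. We now show that this loss is unavoidable in the worst case, even for controllers that are willing to cause congestion.

**Theorem 3 (Lower Bound).** *Let $0<b\le1$ and $0<\delta\le b/12$. There are $c,C>0$, depending only on $b$ and $\delta$, with the following property. For each $K\ge C$ there is a finite family of instances with four concave users, $\mathcal C=[0,1]^K$, $L\le CK$, rebound at most $b$, and $\mathrm{OPT}\ge1/3$. On a uniformly random member, every randomized score-only controller satisfies*
$$\Pr\big[F(p^{(t)})\le(1-b+14\delta)\,\mathrm{OPT}\ \text{ for all }t\le T\big]\ge1-T\,2^{-cK},$$
*even with noiseless scores. The scheduler can be chosen in either of two ways:*

*(i) a single public rule that reads only the requests, never grants more than requested, and stays within $(1+\delta)\mathcal C$;*

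*(ii) an instance-dependent rule that stays within $\mathcal C$, but may grant unrequested resources under congestion.*

The idea is the converse of Lemma 1. Since $W=V-p\cdot\nabla V$, a part of $V$ that is locally homogeneous of degree one contributes nothing to the score, although it does contribute load. Such a part can be switched on wherever a ray passes through congestion. We build a thin congested set that meets every ray, and use it to hide a user who blocks a valuable application.

### A. Set-up

Auxiliary symbols are local to this section. We specify each user by its surplus function. Let $G\ge0$ be convex, nonincreasing and continuously differentiable on the orthant, with infimum zero. Then
$$u(x)=\inf_{p\ge0}\{G(p)+p\cdot x\}$$
is concave, nondecreasing and upper semicontinuous, with $u(0)=0$ and $u\le G(0)$. At $x=-\nabla G(p)$ the infimum is attained at $p$. Thus $-\nabla G(p)$ is an optimal request, and its utility is $G(p)-p\cdot\nabla G(p)$.

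There are $m=\lceil1/\delta\rceil$ *core* resources with signals $q$, and $K'=K-m$ *peripheral* resources with signals $y$. Write $|q|$ and $|y|$ for the sums of their coordinates. Put $\ell=1-b+2\delta<1$ and
$$\phi(x)=\max_{0\le\theta\le1}\{\theta x-\theta^2/2\}.$$
Then $\phi'(x)$ is $x$ clipped to $[0,1]$. The first three users have surplus functions
$$\begin{aligned}V_1&=\ell\delta\,\phi\Big(\frac{1+2\delta-|q|}\delta\Big)+\delta\,\phi\Big(\frac{2\delta-|q|}\delta\Big),\\ V_2&=(b-\delta)\max_{z\ge0,\ |z|\le1}\Big\{(v-q)\cdot z-\frac w2\|z\|^2\Big\},\\ V_3&=(1-\ell)\,\delta\,\phi\Big(\frac{1-|q|-|y|}\delta\Big),\end{aligned}$$
where $v_k=\delta(3+k/m)$ and $w=\delta^2/(8m^3)$.

User 1 is a base load. It requests at least $\ell$ of each core resource when $|q|\le1+\delta$, and $\ell+1$ when $|q|\le\delta$. User 2 moves among the core resources. User 3 is the valuable application. It requests a positive amount of every resource if $|q|+|y|<1$, and nothing otherwise.

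Call $q$ *jammed* if users 1 and 2 together overload some core resource. Every $q$ with $|q|\le\delta$ is jammed.

**Lemma 4.** *There is a smooth $\Gamma:\mathbb R_+^m\to[0,1]$ that equals $1$ for $|q|\le1$ and $0$ for $|q|\ge1+\delta$. It is nonincreasing along rays, and $q\cdot\nabla\Gamma(q)=0$ whenever $q$ is not jammed.*

*Proof of Lemma 4.* Fix $\hat q\ge0$ with $|\hat q|=1$. We first show that $s\hat q$ is jammed for some $s\in(1,1+\delta)$.

For such $s$, some coordinate of $s\hat q$ is at most $2\delta$. The largest of the numbers $v_k-s\hat q_k$ therefore exceeds $\delta\ge w$. If it also exceeds all the others by at least $w$, then user 2 chooses $z=e_k$. The load on resource $k$ is then at least $\ell+b-\delta>1$.

For $j\ne k$ we have $|v_j-v_k|\ge\delta/m$. If the $j$th and $k$th numbers come within $w$ of each other for some $s<2$, then $|\hat q_j-\hat q_k|\ge\delta/(4m)$. They therefore do so on an interval of length at most $8mw/\delta$. Over all pairs these intervals have total length at most $4m^3w/\delta=\delta/2$, so a suitable $s$ exists.

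Extend the formulas for users 1 and 2 to $\mathbb R^m$. The jammed points with $1<|q|<1+\delta$ form an open set. Choose a smooth $\omega\ge0$ that is positive exactly on this set, and define
$$\Gamma(q)=\frac{\int_1^\infty\omega(sq)\,ds/s}{\int_0^\infty\omega(sq)\,ds/s},\qquad\Gamma(0)=1 .$$
The denominator is positive for $q\neq0$ in the orthant and is constant along rays. Thus $\Gamma$ is smooth and takes the stated values. Its radial derivative $q\cdot\nabla\Gamma(q)$ is $-\omega(q)$ divided by the denominator, which proves the remaining claims. □

We now build the hidden user. For $t\ge0$ let
$$r(q)=|q|+(\delta-|q|)_+^3,\qquad Q(q)=\tfrac12\sum_k(3-q_k)_+^2,$$
$$\Psi(q,t)=r\,\phi(2\Gamma-t/r)=\max_{0\le\theta\le1}\big\{\theta(2\Gamma r-t)-\theta^2r/2\big\}.$$
On the compact set $|q|\le2$, the functions $r>0$ and $\Gamma$ are $C^2$, while $\nabla^2Q=I$ and $\nabla Q\le-\mathbf 1$. For a large enough constant $B$, adding $BQ$ makes every function in the maximum convex and nonincreasing there. For $|q|\ge1+\delta$ we have $\Psi=0$. These two regions overlap, so $BQ+\Psi$ is convex and nonincreasing everywhere.

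The function $\Psi$ has compact support in the orthant. Hence $BQ+\Psi$ is bounded and has a bounded Lipschitz gradient. Choose $\mu\in(0,1)$ so that $\mu(BQ+\Psi)$ and each of its partial derivatives in $q$ are at most $\delta$ in magnitude. Both $B$ and $\mu$ depend only on $b$ and $\delta$.

Let $n=\lfloor\mu\delta K'/2\rfloor$. An instance is indexed by a set $S$ of $n$ peripheral resources, and user 4 has surplus
$$V_4=\mu\Big[BQ(q)+\frac1n\sum_{j\in S}\Psi\Big(q,\frac{ny_j}\mu\Big)\Big].$$
It requests at most $\delta$ of each core resource. Its request for $j\in S$ is
$$\phi'\Big(2\Gamma(q)-\frac{ny_j}{\mu\,r(q)}\Big)\in[0,1]. \tag{12}$$

Scheduler (i) is the following load-shedding rule.

- If users 1 and 2 together overload a resource, serve only user 1, clipped to capacity.
- Otherwise, if all requests fit in $\mathcal C$, serve them all.
- Otherwise, reject user 3 and serve the others in full.

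This rule keeps its promise on safe signals and never uses more than $1+\delta$ of a resource.

### B. Comparison with the Optimum

*Proof of Theorem 3.* We first check the parameters. Differentiating the four surplus functions shows that $D$ is $O(K)$-Lipschitz, with a constant that depends on $b$ and $\delta$. The requests of users 1 and 3 are nonincreasing along rays. So is (12), because $\Gamma(sq)$ and $r(sq)/s$ are nonincreasing in $s$. The remaining load, placed on the core by users 2 and 4, lies in $[0,b]$ on each resource. The rebound is therefore at most $b$.

Give user 1 an amount $\ell$ of each core resource, and give user 3 an amount $1-\ell$ of every resource. These are their requests at $|q|=1$ and at $p=0$, respectively. Their utilities are at least $\ell$ and $(1-\ell)(1-\delta/2)$, so
$$\mathrm{OPT}\ge1-\delta. \tag{13}$$

*The score hides $S$.* Suppose that $q$ is not jammed. Then $|q|>\delta$, so $r=|q|$ locally, and $q\cdot\nabla\Gamma=0$. It follows that $q\cdot\nabla_q\Psi+t\,\partial_t\Psi=\Psi$. The utility of user 4's request is therefore $\mu B(Q-q\cdot\nabla Q)$, which does not depend on $S$.

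Define $F_0(p)$ to be the utility of user 1's clipped request when $q$ is jammed. Otherwise, let it be the total utility of the requests of users 1, 2 and 4. This function does not depend on $S$, and
$$F_0\le V_1(0)+V_2(0)+V_4(0)\le(\ell+4\delta)+4\delta+\delta=1-b+11\delta. \tag{14}$$
Say that $p$ *unlocks* $S$ if $p$ is safe in instance $S$ and user 3 makes a nonzero request. Under scheduler (i), $F(p)=F_0(p)$ unless $p$ unlocks $S$.

*Unlocking is rare.* If $p$ unlocks $S$, then $|q|+|y|<1$ and $|q|>\delta$. Hence $\Gamma=1$ and $r=|q|$. User 3 requests some of every resource, so (12) must be below $1$ for every $j\in S$. This forces
$$y_j>\mu\delta/n\qquad\text{for all }j\in S.$$
Since $|y|<1$, fewer than $n/(\mu\delta)\le K'/2$ coordinates satisfy this inequality. A fixed signal therefore unlocks a uniformly random $S$ with probability at most $2^{-n}$.

Fix the controller's random seed and run it against $F_0$. Its first $T$ signals do not depend on $S$. With probability at least $1-T2^{-n}$, none of them unlocks $S$, and the run on instance $S$ is then identical. By (13) and (14), each of these signals has
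$$\frac{F}{\mathrm{OPT}}\le\frac{1-b+11\delta}{1-\delta}\le1-b+14\delta .$$
For large $K$ we have $n\ge cK$.

For scheduler (ii), serve every request at safe signals. At an unsafe signal, scale down the allocation used for (13) until its utility equals $F_0(p)$. This is possible because the utility varies continuously from $0$ to at least $1-\delta\ge F_0(p)$. The scores are the same as under scheduler (i).

Finally, $\sum_iV_i(0)\le1+9\delta\le2$. Halving all utilities and signals meets the normalization of Section III. It doubles $L$, preserves the rebound and all ratios, and leaves $\mathrm{OPT}\ge1/3$. □

Theorems 1 and 3 together give the value of side information.

**Corollary 1.** *Fix $b\in[0,1]$, and consider all instances and schedulers of Section III with rebound at most $b$. Allow an additive error $\epsilon$, success probability $2/3$, and $\mathrm{poly}(K,L,1/\epsilon)$ epochs. The largest fraction of $\mathrm{OPT}$ that can be guaranteed is exactly $1-b$ with scores only, and exactly $1$ with side information.*

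## VI. Concluding Remarks and Other Use-Cases

For utility-maximizing users with Lipschitz demand, coupling between resources does not by itself prevent learning from one aggregate score. The obstacle is rebound. Without it, the outer loop can learn optimal signals unaided. With it, the outer loop can lose a fraction $b$ of the utility for exponentially long, and one scalar from the inner loop recovers that fraction.

Several questions remain open. Theorem 3 uses either a small capacity margin or reallocation under congestion. We do not know whether $1-b$ is also optimal for strict schedulers with exactly known capacity, where (11) provides extra information. The exponents in Theorems 1 and 2(a) may be improvable, and we have not evaluated the algorithms experimentally. The score-only algorithm also needs the freedom to post large signals, and a score measured in the same units as the signal cost.

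### A. Other Potential Use-cases

The proofs use nothing specific to radio resources. In **network slicing**, a tenant whose traffic consumes spectrum, transport and computing in fixed proportions has no rebound. Under our assumptions, an orchestrator can therefore price such tenants from one reported total. In **cloud platforms**, workloads may fall back to cheaper hardware as prices rise, so rebound can be positive. There the side information $Z$ is the total bill, which the provider already computes.
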